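\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Limsup}{\operatorname*{Limsup}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the smallest set of limiting co-state arcs in infinite horizon control problems with two state variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Add to the integrand of an infinite-horizon control problem the total derivative of a function that vanishes as time grows (a gauge). This changes neither the overtaking optimal processes nor the initial values of their co-state arcs. It does change the transversality condition expressed through partial limits of the payoff gradients, and we ask how small the set of these limits can be made. Assuming the gradients to be bounded uniformly in the horizon, we describe a set of covectors that no gauge excludes. For problems with at most two state variables, we construct one gauge that excludes all the other covectors, and we show that the sets produced by gauges are exactly the continua containing this set. In higher dimensions we reach it only up to the convex hull. The proof rests on a converse to the theorem on convergence of subdifferentials: every Lipschitz function of two variables has a smallest Warga derivate container.
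\end{abstract}

\section*{Introduction}

The Pontryagin Maximum Principle (PMP) for infinite-horizon problems \cite{Halkin} comes without a boundary condition at infinity. For overtaking optimal processes with bounded payoff gradients, D.~Khlopin \cite{Kh17} supplied one: up to sign, the initial value of the co-state arc is a partial limit of the gradients of the finite-horizon payoffs. He also gave an example in which these limits fill a segment and the Cauchy-type formula of \cite{AK} selects a wrong arc.

For large times, the integrand of that example is the total derivative of $\sin(tx)/t$. Thus the example is the problem with zero cost, written in an unfavourable way. This suggests the opposite question. By adding a vanishing total derivative, how many partial limits can one remove from a given problem, and is there a best way to write the problem?

We answer this question completely for one and two state variables. A best integrand exists, and the limits that remain have a topological description. They need not form a convex set, and linear averaging does not produce them; we use instead a nonlinear smoothing by taut strings. In any dimension we determine when the partial limits can be reduced to a single point. The existence of a best integrand for three or more state variables is left open.

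\section{Preliminaries}

Let $\X=\R^m$; covectors are identified with vectors and with linear functions. Denote by $B_r(z)$ the closed ball, put $B_r=B_r(0)$, and write $\|\cdot\|$ for the supremum norm. A continuum is a nonempty compact connected set. Consider the problem
\begin{equation}\label{prob}
 l(x(0))+\int_0^\infty f_0(t,x,u)\,dt\to\min,\qquad
 \dot x=f(t,x,u),\quad u\in U,\quad x(0)\in\mathcal C,
\end{equation}
with locally bounded measurable controls. The standing assumptions are those of \cite{Kh17}. The set $\mathcal C$ is closed and $l$ is locally Lipschitz. Along each control, $f$, $f_0$, and their $x$-derivatives are Borel in $t$, locally Lipschitz in $x$, and of sublinear growth in $x$.

Fix an \emph{overtaking optimal} process $(\tilde x,\tilde u)$. This means that, for every admissible process, the excess of its cost on $[0,T]$ over the cost of $(\tilde x,\tilde u)$ has nonnegative lower limit as $T\to\infty$. We shift the origin so that $\tilde x(0)=0$. Let $\tilde y(\xi;\cdot)$ be the motion generated by $\tilde u$ from $\xi$, and put
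\[
 \tilde J(\xi;T)=\int_0^T f_0\big(t,\tilde y(\xi;t),\tilde u(t)\big)\,dt .
\]
Each map $\tilde y(\cdot;T)$ is a diffeomorphism, and $\tilde y$, $\tilde J$, and their $\xi$-derivatives are jointly continuous. Throughout, we assume the hypothesis of \cite[Theorem~1]{Kh17}:

\smallskip
\noindent\textbf{(B)} on every bounded set, $\nabla\tilde J(\cdot;T)$ is bounded uniformly in $T$.
\smallskip

Put $\varphi_T=\tilde J(\cdot;T)-\tilde J(0;T)$ on $B_2$, and extend $\varphi_T$ to $\X$ by composing it with the projection onto $B_2$. These functions have a common Lipschitz constant. Let $\Omega$ be the set of their uniform limits along sequences $T_n\to\infty$. By the Arzel\`a--Ascoli theorem, $\Omega$ is nonempty and compact, and
\[
 \eta(T):=\min_{\varphi\in\Omega}\|\varphi_T-\varphi\|\to0\quad(T\to\infty).
\]
We do not assume that $\varphi_T$ converges.

The symbols $\hat\partial$, $\partial$, and $N^{\mathcal C}$ stand for the Fr\'echet subdifferential, the limiting subdifferential, and the limiting normal cone \cite{Mord}. The set of all partial limits is denoted by $\Limsup$. Fix a smooth probability density $\varrho$ supported inside $B_1$, and put $\varrho_r=r^{-m}\varrho(\cdot/r)$.

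\section{The Pontryagin Maximum Principle, limiting solutions, and gauges}

With $H=\psi f-\lambda f_0$, the relations of the PMP along $(\tilde x,\tilde u)$ are
\begin{gather}
 -\dot\psi=\frac{\partial H}{\partial x},\qquad H\big|_{u=\tilde u(t)}=\sup_{u\in U}H\quad\text{a.e.},\label{pmp}\\
 \psi(0)\in\lambda\,\partial l(0)+N^{\mathcal C}(0).\label{zero}
\end{gather}
Put
\[
 \Lambda=\Limsup_{\xi\to0,\ T\to\infty}\nabla\tilde J(\xi;T).
\]
Under (B), the \emph{exact limiting solutions} of \cite{Kh15,Kh17} are, up to a positive factor, the solutions of the adjoint equation with $\lambda=1$ and $-\psi(0)\in\Lambda$. By \cite[Theorem~1]{Kh17}, one of them satisfies \eqref{pmp} and \eqref{zero}. The proof given there establishes the following statement and then applies the theorem on convergence of subdifferentials \cite{LT}.

\smallskip
\noindent\textbf{(K)} For every $\varphi\in\Omega$, system \eqref{pmp}, \eqref{zero} has a solution with $\lambda=1$ and $-\psi(0)\in\partial\varphi(0)$.
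\smallskip

If $\Lambda$ is a single point, the co-state arc is given by the Cauchy-type formula
\begin{equation}\label{ak}
 -\psi(0)=\lim_{T\to\infty}\nabla\tilde J(0;T),
\end{equation}
see \cite[Theorem~2]{Kh17}. The later paper \cite{Kh19} extends conditions of this kind to unbounded gradients and to the weakly overtaking criterion. In these works the integrand is fixed. We let it vary.

\begin{definition}
A \emph{gauge} is a smooth function $M(t,x)$ such that $M(0,\cdot)=0$, $\|M(t,\cdot)\|\to0$ as $t\to\infty$, and the problem with the integrand $f_0+M_t+M_xf$ again satisfies the standing assumptions and \textup{(B)}. Denote by $\Lambda(M)$ the set $\Lambda$ of that problem.
\end{definition}

The new payoff is $\tilde J^M(\xi;T)=\tilde J(\xi;T)+M(T,\tilde y(\xi;T))$. The overtaking order on processes does not change. The substitution $\psi\mapsto\psi+\lambda M_x(t,\tilde x(t))$ identifies the solutions of the two PMP systems and preserves $\psi(0)$. So every gauge gives a valid transversality condition $-\psi(0)\in\Lambda(M)$ for the original problem. In the example of \cite{Kh17}, $\Lambda=[-1,1]$, whereas a gauge equal to $-\sin(tx)/t$ for large $t$ gives $\Lambda(M)=\{0\}$.

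To describe what cannot be removed, we use a two-sided variant of the weak slope of Degiovanni and Marzocchi \cite{DM} and of Katriel \cite{Kat}.

\begin{definition}
Let $\sigma\in(0,1]$. A function $h$ is \emph{$\sigma$-regular at $z$} if for every $t\in(0,\sigma]$ there are continuous maps $\Phi^\pm_t:B_\sigma(z)\to\X$ such that
\[
 |\Phi_t^\pm(\xi)-\xi|\le t,\qquad \pm\big(h(\Phi_t^\pm(\xi))-h(\xi)\big)\ge\sigma t\qquad\forall\xi\in B_\sigma(z).
\]
A covector $p$ is \emph{removable} if, for some $\sigma$, all the functions $\varphi-p$, $\varphi\in\Omega$, are $\sigma$-regular at $0$. Let $\Lambda_*$ be the set of non-removable covectors. For a single function $\varphi$, let $\partial_*\varphi(z)$ be the set of $p$ such that $\varphi-p$ is not $\sigma$-regular at $z$ for any $\sigma$.
\end{definition}

Adding a $c$-Lipschitz function, $c<\sigma$, turns a $\sigma$-regular function into a $(\sigma-c)$-regular one. Hence $\Lambda_*$ is closed. If $\varphi_T\to\varphi$, then $\Lambda_*=\partial_*\varphi(0)$.

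For convergent payoffs, our question is one about Warga's derivate containers \cite{Warga,Suss}. A compact set $K$ is a \emph{derivate container} of $\varphi$ at $z$ if, for each neighbourhood $V$ of $K$, the function $\varphi$ is near $z$ a uniform limit of $C^1$ functions with gradients in $V$. Every container includes the limiting subdifferential \cite{Mord}, and also the homological subdifferential of Vichery \cite[Proposition~4.4]{Vich}. Clarke's subdifferential is a container, but smaller ones may exist; see \cite{Warga} and \cite[Example~3.16]{Vich}. Limits of gradients under the standard smoothing procedures are studied in \cite{CR}. We know of no earlier theorem giving a smallest container for all Lipschitz functions of two variables. The difficulty is that one approximation must avoid all the removable covectors at once.

\section{The main result}

\begin{theorem}\label{t1}
Let $m$ be arbitrary, and let \textup{(B)} hold. Then:
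\begin{itemize}
\item[\textup{(a)}] $\Lambda_*\subset\Lambda(M)$ for every gauge $M$, and system \eqref{pmp}, \eqref{zero} has a solution with $\lambda=1$ and $-\psi(0)\in\Lambda_*$;
\item[\textup{(b)}] there is a gauge with $\Lambda(M)\subset\co\Lambda_*$;
\item[\textup{(c)}] each $\Lambda(M)$ is a continuum, and every continuum containing it equals $\Lambda(M')$ for some gauge $M'$.
\end{itemize}
In particular, some gauge makes $\Lambda(M)$ a single point, so that \eqref{ak} applies in this gauge, if and only if $\Lambda_*$ is a single point.
\end{theorem}

\begin{theorem}\label{t2}
Let $m\le2$, and let \textup{(B)} hold. Then there is a gauge with $\Lambda(M)=\Lambda_*$. Consequently, the sets $\Lambda(M)$ are exactly the continua that contain $\Lambda_*$.
\end{theorem}

The same construction gives a converse to the theorem on convergence of subdifferentials. Put $S=(-1,1)^2$.

\begin{theorem}\label{t3}
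Let $\varphi:\R^2\to\R$ be Lipschitz. There are $C^\infty$ functions $\chi_n$ with uniformly bounded gradients, converging uniformly to $\varphi$, such that
\[
 \Limsup_{\xi\to z,\ n\to\infty}\nabla\chi_n(\xi)=\partial_*\varphi(z)\qquad\text{for every }z\in S.
\]
The set $\partial_*\varphi(z)$ is the smallest derivate container of $\varphi$ at $z$.
\end{theorem}

The proofs are given in the next section. The inclusion $-\psi(0)\in\Lambda_*$ is not sharper than (K), which refers to the limit payoff itself. Theorem~\ref{t2} determines the best that the gradients of finite-horizon payoffs can give. The following example shows that $\Lambda_*$ can differ from $\Lambda$, from $\partial\varphi(0)$, and from their convex hulls.

Let $m=2$ and $F(t,x)=tx_1x_2(1+t^2|x|^2)^{-1/2}$. Consider the problem
\begin{gather*}
 \int_1^2F(2,x)\,dt+\int_2^\infty F_t(t,x)\,dt\to\min,\\
 \dot x=u\,1_{[0,1]}(t),\qquad u\in[0,1]^2,\qquad x(0)=0 .
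\end{gather*}
For $T\ge2$ the cost equals $F(T,x(1))\ge0$, so the zero process is overtaking optimal. The solutions of \eqref{pmp} with $\lambda=1$ are the constants $\psi$ with $-\psi\in\R^2_{\geq0}$. The payoffs $\tilde J(\xi;T)=F(T,\xi)$ satisfy (B) and converge uniformly to $\varphi(\xi)=\xi_1\xi_2/|\xi|$. The gradient $\nabla\varphi=(\xi_2^3,\xi_1^3)/|\xi|^3$ runs over an astroid, and $\partial\varphi(0)$ is this curve. We claim that
\[
 \Lambda_*=\{p:\ |p_1|^{2/3}+|p_2|^{2/3}\le1\}.
\]

By homogeneity, $\varphi-p$ has a multiple zero on the unit circle only if $p$ lies on the astroid. So it has four simple zeros for $p$ inside the curve, and two for $p$ outside. In the first case, take two radii on which $\varphi-p$ is positive and two on which it is negative, in alternating order. They form two crossing paths, and Lemma~\ref{cross} below, with $\omega=0$, shows that $p$ is not removable. In the second case, in polar coordinates, $\varphi-p=r\,a(\theta)\cos\vartheta(\theta)$, where $a>0$ is smooth and $\vartheta$ is a diffeomorphism of the circle. Thus $\varphi-p$ is the first coordinate of the bi-Lipschitz map $r\,a(\theta)e^{i\vartheta(\theta)}$, and $p$ is removable. The claim follows.

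Now, $\nabla\tilde J((1/T,1/T);T)=(c,c)$ with $c=2/(3\sqrt3)$, and $2c^{2/3}>1$. Hence $\psi\equiv-(c,c)$ is an exact limiting solution of the PMP that disappears in the best gauge. Mollifying the limit payoff does not give this gauge. Indeed, $\nabla(\varphi*\varrho_r)(2r,2r)$ does not depend on $r$ and is an average of distinct points of one arc of the astroid. Since $p_1^{2/3}+p_2^{2/3}$ is strictly concave, this average lies outside $\Lambda_*$.

\section{Theorem proofs}

We begin with two elementary lemmas. Fix a smooth function $\zeta$ that equals $1$ on $B_{1/4}$ and is supported inside $B_{1/2}$.

\begin{lemma}\label{real}
Let functions $\chi_T$, $T\ge T_0>0$, depend continuously on $T$ in $C^1(B_{1/2})$ and have uniformly bounded gradients. Let $\chi_T-\varphi_T\to0$ uniformly on $B_{1/2}$. Then $\Limsup_{\xi\to0,\,T\to\infty}\nabla\chi_T(\xi)=\Lambda(M)$ for some gauge $M$.
\end{lemma}

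\begin{proof}
Let $\kappa$ be continuous, equal to $0$ for $t\le T_0$ and to $1$ for $t\geq T_0+1$. Define $M_0$ by
\[
 M_0(t,\tilde y(\xi;t))=\kappa(t)\,\zeta(\xi)\,(\chi_t-\varphi_t)(\xi).
\]
This function and its $x$-derivative are continuous. Take a partition of unity in $t$ and mollify each piece of $M_0$ with a sufficiently small radius. We obtain a smooth $M$, vanishing near $t=0$, such that $\xi\mapsto(M-M_0)(t,\tilde y(\xi;t))$ is supported in $B_1$ and tends to zero in $C^1$ as $t\to\infty$. Over bounded time intervals $M$ has compact support, so the standing assumptions are preserved. The gradients of $\tilde J^M$ satisfy (B), and $\nabla\tilde J^M(\cdot;T)-\nabla\chi_T\to0$ uniformly on $B_{1/4}$.
\end{proof}

\begin{lemma}\label{low}
If $h$ is a uniform limit on $B_{2\sigma}(z)$ of $C^1$ functions $\chi$ with $|\nabla\chi|\ge3\sigma$, then $h$ is $\sigma$-regular at $z$.
\end{lemma}

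\begin{proof}
Given $t\le\sigma$, choose such a $\chi$ within $\sigma t/2$ of $h$, and a smooth unit vector field $e$ with $\nabla\chi\cdot e\ge2\sigma$. Take for $\Phi_t^\pm$ the time-$t$ flows of $\pm e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(a) If $p\notin\Lambda(M)$, then, for some $\sigma$ and all large $T$, we have $|\nabla\tilde J^M(\cdot;T)-p|\ge3\sigma$ on $B_{2\sigma}$. Each $\varphi\in\Omega$ is a uniform limit on $B_2$ of functions $\tilde J^M(\cdot;T_n)-\tilde J(0;T_n)$. By Lemma~\ref{low}, $p$ is removable.

Let $G$ be the set of limits of $p_n\in\hat\partial\varphi^n(\xi_n)$ with $\varphi^n\in\Omega$ and $\xi_n\to0$. Suppose that $\varphi-p$ is $\sigma$-regular at $0$, $\xi\in B_\sigma$, and $p'\in\hat\partial\varphi(\xi)$. Testing $p'$ on the points $\Phi_t^-(\xi)$ as $t\to0$ gives $|p'-p|\ge\sigma$. Thus $G\subset\Lambda_*$. Since $\partial\varphi(0)\subset G$ for $\varphi\in\Omega$, the rest of (a) follows from (K).

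(b) Put $r(T)=\sqrt{\eta(T)}+1/T$ and $\chi_T=\varphi_T*\varrho_{r(T)}$. For the nearest $\varphi\in\Omega$, we have $\nabla\chi_T=(\nabla\varphi)*\varrho_r+O(\eta/r)$, and $\eta/r\to0$. So all the partial limits of $\nabla\chi_T$ at $0$ lie in $\co G$. Apply Lemma~\ref{real}.

(c) The set $\Lambda(M)$ is the intersection of the decreasing sequence of continua $\operatorname{cl}\nabla\tilde J^M(B_{1/n}\times[n,\infty))$, so it is a continuum.

Let $K\supset\Lambda(M)$ be a continuum, and let $k_n\in K$ be a sequence that clusters at every point of $K$. Put $\chi_T=\tilde J^M(\cdot;T)-\tilde J(0;T)$ and $a_n=\nabla\chi_n(0)$. Let $V_n$ be the open neighbourhood of $K$ of radius $\dist(a_n,K)+1/n$; this radius tends to zero.

Call $k\in V_n$ reachable if there is a $C^1$-continuous path of functions $b_s$, $s\in[0,1]$, supported in $B_1$, such that $b_0=0$, $a_n+\nabla b_s\in V_n$, and $b_1(\xi)=(k-a_n)\xi$ near $0$. The point $a_n$ is reachable. If $k$ is reachable, continue the path by adding $s\,\zeta(\xi/r)(k'-k)\xi$ with $r$ small. This shows that $k'$ is reachable whenever $C|k'-k|<\dist(k,\partial V_n)$, where $C$ depends only on $\zeta$. As $V_n$ is connected, $k_n$ is reachable; let $b_s$ be the corresponding path.

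Choose $r_n<1/(2n)$ so that $|\nabla\chi_T(\xi)-a_n|\le1/n$ for $|\xi|\le r_n$ and $|T-n|\le r_n$. For these $T$, add $r_nb_{1-|T-n|/r_n}(\xi/r_n)$ to $\chi_T$. The added terms tend to zero uniformly. Wherever the gradient has changed, it is within $1/n$ of $V_n$, and it equals $k_n$ at $\xi=0$, $T=n$. So the new set of partial limits is $K$. Apply Lemma~\ref{real}.
\end{proof}

From now on we work in the plane and write its points as $z=(x,y)$.

Let $P_+$ and $P_-$ be paths such that the ends of each lie off the other. Their \emph{intersection parity} is the parity of the winding number of $(\tau,\tau')\mapsto P_+(\tau)-P_-(\tau')$ along the boundary of the parameter rectangle. It is preserved by homotopies during which the ends of each path stay off the other. It is even for disjoint paths, and odd if $P_+$ meets $P_-$ just once, crossing a straight piece of $P_-$.

\begin{lemma}\label{cross}
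Let $h$ be $L'$-Lipschitz and $\sigma$-regular at $z_*$, and let $0\le2\omega<\sigma t$, $t\le\sigma$. Let $P_\pm$ be paths in $B_\sigma(z_*)$ such that $\pm h\ge-\omega$ on $P_\pm$ and $\pm h>\omega+L't$ at the ends of $P_\pm$. Then their intersection parity is even.
\end{lemma}

\begin{proof}
Deform $P_+$ linearly into $\Phi_t^+\circ P_+$. The values of $h$ change by at most $L't$, so the ends of each path stay off the other. On the final path $h>\omega$, so this path is disjoint from $P_-$.
\end{proof}

We now define the smoothing. It combines the inf- and sup-convolutions of Lasry and Lions \cite{LL} with the taut string, a standard means of removing small oscillations from a function of one variable \cite{DK}.

Let $\varphi$ be $L$-Lipschitz, $L\ge1$. For $0<\delta<1$, put $\mu=\delta/(8L^2)$ and
\begin{align*}
 \varphi^+(x,y)&=\min_a\Big[\varphi(a,y)+\frac{(x-a)^2}{2\mu}\Big]+\delta,\\
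 \varphi^-(x,y)&=\max_a\Big[\varphi(a,y)-\frac{(x-a)^2}{2\mu}\Big]-\delta .
\end{align*}
These functions are $L$-Lipschitz, and $\varphi-\delta\le\varphi^-<\varphi<\varphi^+\le\varphi+\delta$. For each $y$, let $w(\cdot,y)$ be the unique minimizer of $\int_{-1}^1v'^2dx$ subject to
\[
 \varphi^-(\cdot,y)\le v\le\varphi^+(\cdot,y),\qquad v(\pm1)=\varphi(\pm1,y).
\]
Put $w=\varphi$ for $|x|>1$, and define
\[
 R_\delta\varphi=w*\varrho_{\delta^2}.
\]
A point where $w=\varphi^+$ is an \emph{upper contact}, and a point where $w=\varphi^-$ is a \emph{lower contact}.

\begin{lemma}\label{string}
\textup{(i)} On $(-1,1)$, the function $w(\cdot,y)$ is concave on every open interval without upper contacts and convex on every open interval without lower contacts.

\textup{(ii)} The function $w$ is $L$-Lipschitz in each variable. It depends continuously on $(\varphi,\delta)$ in the supremum norm, and for fixed $\delta$ the map $\varphi\mapsto w$ is nonexpansive.

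\textup{(iii)} The derivative $w_x$ is continuous in $S$. Its oscillation is at most $C(L)\sqrt\delta$ on each disc of radius $\delta^2$ whose centre lies in $S$ at distance more than $2\delta$ from $\partial S$.
\end{lemma}

\begin{proof}
One-sided variations give (i).

Let $v_1,v_2$ be two strings whose obstacles and boundary values differ by at most $\kappa$. On a component of $\{v_1-v_2>\kappa\}$, the string $v_1$ has no lower contacts and $v_2$ has no upper ones. So $v_1-v_2$ is convex there and equals $\kappa$ at the ends, which is impossible. Hence $\|v_1-v_2\|\le\kappa$. This proves (ii), except for the Lipschitz bound in $x$.

Let $v=w(\cdot,y)$. The function $v-x^2/(2\mu)$ is locally concave away from the upper contacts. At those contacts it is touched from above by the concave function $\varphi^+-x^2/(2\mu)$. Therefore it is concave on $[-1,1]$. Likewise, $v+x^2/(2\mu)$ is convex. So $v'$ exists and is $1/\mu$-Lipschitz. At a contact, $|v'|\le L$, because the obstacle is $L$-Lipschitz. Off the contacts $v$ is affine, and if there are no contacts, it is the chord. Thus $|v'|\le L$ everywhere.

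Comparing $w_x$ with difference quotients of step $k$ gives
\[
 |w_x(x,y)-w_x(x,y')|\le k/\mu+2L|y-y'|/k .
\]
Continuity follows, and $k=\delta^{3/2}$ gives the bound in (iii).
\end{proof}

Let $(x,y)$ be a contact and $s=w_x(x,y)$. At a lower contact, the maximum defining $\varphi^-$ is attained at $a=x+\mu s$, because the corresponding parabola touches the string. At an upper contact, the minimum defining $\varphi^+$ is attained at $a=x-\mu s$. We call $(a,y)$ the \emph{foot} of the contact.

Say that $\varphi$ is \emph{$(\varepsilon,\delta)$-nonflat} if there is no horizontal segment of length $\varepsilon$ in $S$ on which $\varphi$ differs from an affine function by at most $\delta$. The next lemma is the main step: for nonflat functions, $R_\delta$ avoids all the removable covectors at once.

\begin{lemma}\label{main}
For $L\ge1$ and $\sigma\le1/2$ there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\varphi$ be $L$-Lipschitz and $(\sigma/8,\delta)$-nonflat. Let $B_\sigma(z_*)\subset S$ and $p=(s_0,q)\in[-L,L]^2$, and let $\varphi-p$ be $2\sigma$-regular at $z_*$. Then
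\[
 |\nabla R_\delta\varphi-p|\ge\sigma/2\quad\text{on }B_{\sigma/4}(z_*).
\]
\end{lemma}

\begin{proof}
Throughout, $\delta$ is small in terms of $L$ and $\sigma$ only. We give a sign to each contact whose slope is close to $s_0$, show that the sign is constant along straight pieces of the string, and deduce that it is the sign of $w_y-q$.

\emph{Step 1. Rays and signs.} An \emph{ascending ray} is a $1$-Lipschitz curve $\gamma=(\gamma_1,\gamma_2)$ defined on $[0,\sigma/4]$ such that
\[
 (\varphi-p)(\gamma(\tau))\ge(\varphi-p)(\gamma(0))+2\sigma\tau .
\]
\emph{Descending rays} are defined symmetrically. Rays of both kinds issue from every point of $B_{3\sigma/4}(z_*)$: iterate $\Phi^\pm_t$, join the points by segments, and let $t\to0$. If $|s|\le L$ and $|s-s_0|\le\sigma$, then the function
\[
 h(x,y)=\varphi(x,y)-sx-qy+\mathrm{const}
\]
is $3L$-Lipschitz and $\sigma$-regular at $z_*$. Along a ray it rises, or falls, by at least $\sigma\tau$.

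Let $Z$ be the compact set of contacts in $B_{\sigma/2}(z_*)$ at which $|w_x-s_0|\le\sigma$. Take a lower contact $(x,y)\in Z$ with slope $s$ and foot $(a,y)$. By the definition of the foot, $h(a',y)\le h(a,y)+(a'-a)^2/(2\mu)$ for all $a'$. For an ascending ray from the foot this gives $\sigma\tau\le\tau^2/(2\mu)+2L|\gamma_2(\tau)-y|$, that is,
\begin{equation}\label{side}
 |\gamma_2(\tau)-y|\ge\frac{\sigma\tau}{4L}\qquad(0\le\tau\le\sigma\mu).
\end{equation}
So the ray starts either upwards or downwards. The same holds for descending rays from the feet of upper contacts.

Call a lower contact \emph{positive} if some ascending ray from its foot starts upwards, and \emph{negative} if some starts downwards. Call an upper contact \emph{positive} if some descending ray from its foot starts downwards, and \emph{negative} if some starts upwards. The resulting sets $Z^+$ and $Z^-$ cover $Z$. They are closed by \eqref{side} and the Arzel\`a--Ascoli theorem.

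For $0<y'-y\le\sigma^2\mu/(4L)$, put $D(x)=w(x,y')-w(x,y)-q(y'-y)$. We claim that
\begin{equation}\label{gain}
 D(x)\ge\frac\sigma2(y'-y)
\end{equation}
if $(x,y)$ is a positive lower contact or $(x,y')$ is a positive upper contact. In the first case, by \eqref{side}, the ray reaches the height $y'$ at some $\tau\in[y'-y,\sigma\mu]$. Use $\gamma_1(\tau)$ in the maximum defining $\varphi^-(x,y')$. Since $a=x+\mu s$, we get
\[
 D(x)\ge h(\gamma(\tau))-h(a,y)-\frac{(\gamma_1(\tau)-a)^2}{2\mu}\ge\sigma\tau-\frac{\tau^2}{2\mu}\ge\frac{\sigma\tau}2 .
\]
The second case is symmetric.

\emph{Step 2. The function along a straight piece.} Fix a point of $Z$, with ordinate $y$ and slope $s$, and let $v=w(\cdot,y)$. Let $I$ be the component of $\{v'=s\}$ containing this point; $I$ may be a single point. Let $\ell$ be the affine function of slope $s$ that equals $v$ on $I$. Put
\[
 g=\varphi(\cdot,y)-\ell,\qquad \omega=\delta-\mu s^2/2\in[15\delta/16,\,\delta],
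\]
and choose the constant in $h$ so that $h(\cdot,y)=g$. The constraints $\varphi^-\le w\le\varphi^+$ imply
\begin{equation}\label{obst}
 g(x+\mu s)\le(v-\ell)(x)+\omega,\qquad g(x-\mu s)\ge(v-\ell)(x)-\omega .
\end{equation}
For $x\in I$, the first inequality is an equality exactly at the lower contacts, and the second exactly at the upper ones. So $g=\omega$ at the lower feet and $g=-\omega$ at the upper feet; here and in Step~3, feet are those of the contacts in $I$. Note also that $g$ changes by at most $\delta/2$ over a distance $2\mu L$. We need two facts.

(F1) \emph{Between any two feet, $|g|\le\omega$.}

Indeed, $g\le\omega$ on $I+\mu s$, and this interval contains the lower feet. A point that lies between two feet but outside $I+\mu s$ is within $2\mu L$ of an upper foot, so $g<\omega$ there. The lower bound is symmetric.

(F2) \emph{As one moves from a lower foot in either direction, $g$ reaches $-\omega$ before it exceeds $\omega$. The symmetric statement holds for upper feet.}

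Consider the motion to the right from the foot $a=x+\mu s$. Let $x'$ be the first upper contact to the right of $x$, or $x'=1$ if there is none. On $[x,x']$ the string is concave, so $v\le\ell$. By \eqref{obst}, $g\le\omega$ on $[a,x'+\mu s]$. If $x'=1$, nonflatness forces $g$ to reach $-\omega$ on this interval. Otherwise, put $s'=v'(x')$ and $a'=x'-\mu s'$. Then
\[
 0\ge(v-\ell)(x')=g(a')+\omega+\mu(s'-s)^2/2 .
\]
So $g(a')\le-\omega$, and $g<\omega$ within $2\mu L$ of $a'$. Since $|a'-(x'+\mu s)|\le2\mu L$ and $g(a)=\omega$, it follows that $a'>a$ and $g\le\omega$ on $[a,a']$. This proves (F2).

By (F1), all the feet lie in one component $W$ of $\{|g|\le\omega\}$. By (F2), each foot has on both sides a point of $W$ at which $g$ takes the opposite value. By nonflatness, $W$ is shorter than $\sigma/8$. Hence $W\times\{y\}\subset B_{3\sigma/4}(z_*)$, and rays issue from all its points.

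\emph{Step 3. The sign is unique and constant along $I$.} We apply Lemma~\ref{cross} with $t=3\delta/\sigma$. Its conditions at the ends of the paths will hold because $\sigma^2/4>3Lt$.

First, $Z^+\cap Z^-=\varnothing$. Otherwise, by symmetry, we may assume that two ascending rays leave a lower foot $a$ on opposite sides of the horizontal line. Together they form a path $P_+$. Take $b<a<b'$ in $W$ with $g(b)=g(b')=-\omega$. Let $P_-$ be the segment $[b,b']$ extended by descending rays from its ends. These paths meet only at $a$, where they cross. This contradicts Lemma~\ref{cross}.

Next, we prove the following statement.

(A) \emph{Let $x_1<x_2<x_3<x_4$ lie in $W$. Suppose that $g$ is not constant on $[x_1,x_4]$ and attains at these points alternately its minimum and its maximum over $[x_1,x_4]$. Issue ascending rays from the maximum points and descending rays from the minimum points. Then the rays from $x_2$ and $x_3$ start on opposite sides of the line.}

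No ray returns to $[x_1,x_4]$, so each of the two middle rays does start on a definite side. By symmetry, let $x_2$ be a maximum point, and suppose that both middle rays start upwards. Let $P_+$ be the segment $[x_2,x_4]$ extended by the rays from its ends, and let $P_-$ be $[x_1,x_3]$ extended likewise. Comparing the values of $h$, we see that the paths meet only along $[x_2,x_3]$.

Bend the part of $P_+$ between $x_2$ and $x_4$ slightly downwards. The ray from $x_3$ starts upwards and afterwards stays away from the segment, and the ray from $x_1$ stays away from $[x_2,x_4]$. So the bent path meets $P_-$ only at $x_2$, where it crosses $P_-$. Thus the intersection parity of $P_+$ and $P_-$ is odd. This contradicts Lemma~\ref{cross}, once a constant is subtracted from $h$ to make the extreme values of $g$ opposite. So (A) holds.

Now take two contacts in $I\cap Z$. If one is lower and the other is upper, (F2) completes their feet to four points as in (A), with the feet in the middle. So the two contacts have the same sign.

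Let both be lower, with feet $a<a'$; the case of two upper contacts is symmetric. If $g\equiv\omega$ on $[a,a']$, then all the points between the two contacts are lower contacts in $Z$. Their sign is constant because $Z^+$ and $Z^-$ are closed and disjoint. Otherwise, let $c$ be a minimum point of $g$ on $[a,a']$. Let $b<a$ and $b'>a'$ be the nearest points at which $g=g(c)$; they lie in $W$ by (F2). Apply (A) to $(b,a,c,a')$ and to $(a,c,a',b')$, with the same ray from $c$. The rays from $a$ and $a'$ then start on the same side, so the signs agree.

\emph{Step 4. Conclusion.} Suppose that $|\nabla R_\delta\varphi(z_1)-p|<\sigma/2$ at some $z_1\in B_{\sigma/4}(z_*)$. Let $\mathcal D$ be the open disc of radius $\delta^2$ about $z_1$. By Lemma~\ref{string}(iii), $|w_x-s_0|<\sigma$ on $\mathcal D$.

Take $(x_0,y_0)\in\mathcal D$, let $v=w(\cdot,y_0)$, and let $I=[\alpha,\beta]$ be the component of $\{v'=v'(x_0)\}$ containing $x_0$. By nonflatness, $I$ is shorter than $\sigma/8$, so $I\times\{y_0\}$ lies in the interior of $B_{\sigma/2}(z_*)$. The ends of $I$ are contacts, since $v$ is affine near any other point. By Step~3, all the contacts in $I$ have one sign. Suppose that it is positive. As $Z^-$ is closed, there is a rectangle $[\alpha-e,\beta+e]\times[y_0-e,y_0+e]$ all of whose contacts lie in $Z^+$.

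By the maximality of $I$, there are open intervals $E_1$ and $E_2$, with closures in $(\alpha-e,\alpha)$ and $(\beta,\beta+e)$ respectively, on which $v$ is not affine. On each of them $v$ fails to be concave or fails to be convex. The same failure persists for $w(\cdot,y)$ when $y$ is near $y_0$.

Take $y<y'$ near $y_0$. Let $E$ be the closed set of $x\in[\alpha-e,\beta+e]$ such that $(x,y)$ is a lower contact or $(x,y')$ is an upper contact. By Lemma~\ref{string}(i), $E$ meets both $E_1$ and $E_2$, and $D$ is concave on every interval complementary to $E$. Inequality \eqref{gain} holds on $E$. Hence it holds everywhere between $E_1$ and $E_2$.

Thus $w_y-q\ge\sigma/2$ almost everywhere near $(x_0,y_0)$. If the sign is negative, the reflection $y\mapsto-y$ gives $w_y-q\le-\sigma/2$ instead. Since $\mathcal D$ is connected, one of these inequalities holds almost everywhere in $\mathcal D$. Averaging it with the kernel $\varrho_{\delta^2}$ contradicts the choice of $z_1$.
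\end{proof}

It remains to secure nonflatness by a small perturbation that is continuous in the horizon.

\begin{lemma}\label{flat}
Let $\varphi_T$, $T\ge0$, be $L$-Lipschitz functions on $\R^2$ that depend continuously on $T$ in the supremum norm. For each $n\ge1$ there are a number $d_n>0$ and $2^{-n}$-Lipschitz functions $\theta_T^n(x)$, supported in $[-1,1]$ and continuous in $T$, with the following property. If all $\nu_k\in[0,1]$ and $\nu_n=1$, then $\varphi_T+\sum_k\nu_k\theta_T^k$ is $(2^{1-n},d_n)$-nonflat for every $T$.
\end{lemma}

\begin{proof}
For a dyadic interval $E\subset[-1,1]$, let $\Delta_Eg$ be the value of $g$ at the midpoint of $E$ minus the mean of its values at the ends. Let $e_E$ be the tent function of height $1$ on $E$. Then $\Delta_Ee_{E'}$ equals $1$ if $E=E'$ and $0$ otherwise.

Fix $E$ of length $2^{-n}$, with quarters $E_1,\dots,E_4$, and consider the $4L$-Lipschitz curves
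\[
 \Gamma_T(y)=-\big(\Delta_{E_i}\varphi_T(\cdot,y)\big)_{i=1}^4\in\R^4,\qquad y\in[-1,1].
\]
Let $B\subset\R^4$ be the ball of radius $2^{-2n-3}$ about $0$. We construct a continuous $c_E(T)\in B$ whose distance from $\Gamma_T$ is at least some $d=d(n,L)>0$.

Let $c,c'$ be independent and uniformly distributed in $B$. Each fixed convex combination of them has density at most $16/\operatorname{vol}B$. Both the segment $[c,c']$ and the curve $\Gamma_T$ are covered by $O(1/d)$ balls of radius $d$. Hence the segment comes within $2d$ of the curve with probability $O(d^{-2}d^4)$. Fix $d$ so that this probability is less than $1/4$. Call $c$ good for $\Gamma_T$ if the corresponding conditional probability, given $c$, is less than $1/2$. By Markov's inequality, the good points fill more than half of $B$.

Choose times $0=t_0<t_1<\dots\to\infty$ so that $\Gamma_T$ moves by at most $d$ on each $[t_j,t_{j+1}]$. Start from a point $c_E(t_0)$ good for $\Gamma_{t_0}$. Given $c_E(t_j)$ good for $\Gamma_{t_j}$, choose $c_E(t_{j+1})$ good for $\Gamma_{t_{j+1}}$ so that the segment between the two points stays $2d$ away from $\Gamma_{t_j}$. This is possible because each requirement holds on more than half of $B$. Interpolate linearly.

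Put $\theta_T^n=\sum_E\sum_ic_{E,i}(T)\,e_{E_i}$, where $E$ runs over the dyadic intervals of length $2^{-n}$, and put $d_n=d/5$. Every interval of length $2^{1-n}$ in $[-1,1]$ contains such an $E$. For the perturbed function, the vector of the four differences $\Delta_{E_i}$ is $c_E(T)-\Gamma_T(y)$, and its norm is at least $d$. For a function within $d_n$ of an affine one on $E$, this norm is at most $4d_n<d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $m=2$. Choose $L$ so that all $\varphi_T$ are $(L-1)$-Lipschitz, and apply Lemma~\ref{flat}. Take $\delta_n\downarrow0$ with $\delta_n<\min\{1,d_n/2\}$. Then take $T_n\uparrow\infty$ such that $\eta(T)\le\delta_{n+1}^3$ for $T\ge T_n$. On $[T_n,T_{n+1}]$, $n\ge2$, let $\delta(T)$ pass linearly from $\delta_n$ to $\delta_{n+1}$, and let $\nu(T)$ pass linearly from $1$ to $0$. Put
\[
 \theta_T=\nu(T)\,\theta_T^{n-1}+\sum_{k\ge n}\theta_T^k,\qquad
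 \chi_T=R_{\delta(T)}(\varphi_T+\theta_T).
\]
The function $\theta_T$ is $2^{2-n}$-Lipschitz, is continuous in $T$, and tends to zero. By Lemma~\ref{string}, the family $\chi_T$ satisfies the hypotheses of Lemma~\ref{real}, and $\nabla\chi_T\in[-L,L]^2$. Let $M$ be the resulting gauge.

Let $p\in[-L,L]^2$ be removable, with the constant $3\sigma$. For $T\in[T_n,T_{n+1}]$, write $\delta=\delta(T)$ and take $\varphi\in\Omega$ with $\|\varphi-\varphi_T\|\le\delta^3$. The function $\varphi+\theta_T$ is $L$-Lipschitz. It is $(2^{1-n},\delta)$-nonflat, because $\delta+\delta^3<d_n$. For large $n$, the function $\varphi+\theta_T-p$ is $2\sigma$-regular at $0$. By Lemma~\ref{main}, for all large $T$,
\[
 |\nabla R_\delta(\varphi+\theta_T)-p|\ge\sigma/2\quad\text{on }B_{\sigma/4}.
\]
By Lemma~\ref{string}(ii), $\|\nabla\chi_T-\nabla R_\delta(\varphi+\theta_T)\|\le C\delta^{-2}\delta^3\to0$. Hence $p\notin\Lambda(M)$. So $\Lambda(M)\subset\Lambda_*$, and Theorem~\ref{t1}(a) gives equality.

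For $m=1$, apply this construction to the functions $(x,y)\mapsto\varphi_T(y)$. If $q$ is removable for the original family, then every $(s,q)$ is removable for the new one. So the partial limits of $\partial_y\chi_T(0,y)$ as $y\to0$, $T\to\infty$ lie in $\Lambda_*$. Apply Lemma~\ref{real} to $\chi_T(0,\cdot)$.

The last assertion of the theorem follows from parts (a) and (c) of Theorem~\ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Apply the same construction to the constant family $\varphi_T\equiv\varphi$, and put $\chi_n=\chi_{T_n}$. The construction does not depend on the point $z\in S$ or on $p$. So Lemma~\ref{main}, with $z_*=z$ and small $\sigma$, shows that all the partial limits of $\nabla\chi_n$ at $z$ lie in $\partial_*\varphi(z)$. Lemma~\ref{low} gives the opposite inclusion. Since the gradients are bounded, $\partial_*\varphi(z)$ is a derivate container. Finally, if $p$ lies outside some derivate container of $\varphi$ at $z$, then Lemma~\ref{low} shows that $p\notin\partial_*\varphi(z)$.
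\end{proof}

\end{document}
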